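# The Algorithmic Complexity of Learning a Linear Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in the real number model, learning a linear classifier in $\mathbb R^d$ is as hard as matrix multiplication. A randomized algorithm which classifies all pairs of well-separated Gaussians with a common covariance, with error at most 0.49, needs $\Omega(d^\omega)$ operations, where $\omega$ is the matrix multiplication exponent. This holds for any number of examples and any form of classifier. It remains true if linear operations and comparisons are free and every analytic function of boundedly many variables has unit cost. The unit cost operations may even include support vector machine (SVM) training on boundedly many features and arbitrarily many examples. We give matching upper bounds for Gaussian discrimination, for convex polynomial losses, and for the hinge loss with decision functions of bounded mean square. In the last case the full $\epsilon$-complexity is $\Theta(d^2/\epsilon^2)+d^{\omega+o(1)}$. We also find the optimal scaling of information and computation in graded families of such problems.

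## 1. Introduction

Kon (2012) proposed to analyze statistical learning within information-based complexity (IBC; Traub, Wasilkowski and Woźniakowski, 1988). The cost of learning is then the cost of the examples plus the cost of the computation, and operations such as SVM optimization may be counted as primitive. He bounded the first part and asked how the two parts should be scaled. The second part was defined but not estimated.

To determine it we need a lower bound for all learning algorithms, and one which does not depend on the choice of primitives. A learner may draw many examples, need never compute a separating hyperplane, and may often be wrong. Thus the difficulty of a particular optimization problem does not by itself give such a bound.

### 1.1 Information and algorithmic complexities

Our main result is Theorem 4.5. Let every analytic function of $m$ variables be a primitive, and let $q=\lfloor d/3\rfloor$. An algorithm which classifies pairs of Gaussians with error at most $\frac12-\alpha$ must use at least

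$$\alpha\left(\frac{q^\omega}{6m^2}-q\right)\tag{1.1}$$

primitives, even to predict a single label. The Bayes error may be fixed at any value below $\frac12$, including zero.

The exponent is attained with ordinary arithmetic. For the hinge loss and affine functions of bounded mean square, Theorem 5.3 gives, for every $\gamma>0$,

$$c\left(\frac{d^2}{\epsilon^2}+d^{\omega}\right)\le \mathrm{comp}(\epsilon,d)\le C_\gamma\left(\frac{d^2}{\epsilon^2}+d^{\omega+\gamma}\right).\tag{1.2}$$

The first term is the size of the necessary data. Hence, at fixed accuracy, such a classifier can be learned in time almost linear in the necessary data if and only if $\omega=2$. It is known that $2\le\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).

### 1.2 Relation to earlier work

Earlier computational lower bounds for linear prediction restrict access to the data (Braverman et al., 2020), restrict memory (Dagan, Kur and Shamir, 2019; Sharan, Sidford and Valiant, 2019), or treat noisy labels under a hardness assumption (Daniely, 2016). For unrestricted learners in our setting we know of no earlier bound beyond those given by information. Bafna and Vyas (2021) show that approximately solving a given linear system is hard, under a conjecture on rank computation.

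The closest work is in algebraic complexity. Baur and Strassen (1983) showed that the determinant is as hard as matrix multiplication. Andrews (2022), building on Andrews and Forbes (2022), showed that every nonzero polynomial vanishing on the matrices of rank less than $r$ needs $\Omega(r^\omega)$ multiplications. Chen (2026) obtains the exponent $\omega$ for deterministic verification of matrix products.

For rational algorithms, a bound of order $d^\omega$ can be deduced from our Lemma 3.1 and the theorem of Andrews. His proof depends on polynomial ideals and does not cover operations such as square roots or exponentials. We replace it by a local argument, which collects one part of a matrix product at each of many nested scales. Extracting the product from a cyclic pattern of three blocks is an idea from this earlier work, and bounding tensor rank through Taylor coefficients goes back to Strassen (1973). Our upper bounds combine known methods, credited in Section 5.

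## 2. Notation and definitions

### 2.1 Information, algorithm, cost

**Information:** Let $\rho$ be a distribution on $\mathbb R^d\times\{\pm1\}$, and let $(\mathbf x_i,y_i)$, $0\le i\le n$, be independent draws from it. Let $X$ be the $(n+1)\times d$ matrix with rows $\mathbf x_i$. An algorithm receives $X$ and $y_1,\dots,y_n$, and returns a number $\widehat g(\mathbf x_0)$. The function $\widehat g$ need not be affine. The *classification error* is $P(\operatorname{sgn}\widehat g(\mathbf x_0)\ne y_0)$, where $\operatorname{sgn}0=1$ and the probability is over all randomness.

**Definition 2.1:** A *tree of arity $m$* is a finite rooted tree with input $X$. Each internal node forms $m$ arguments $z=(z_1,\dots,z_m)$, which are fixed affine combinations of the entries of $X$ and of previously computed values.

- An *operation* node computes $P(z)$, where $P$ is a real analytic map from an open subset of $\mathbb R^m$ to $\mathbb R^m$.
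- A *test* node branches according as $P(z)$ is negative, zero or positive, where $P$ is a real analytic function on an open subset of $\mathbb R^m$.

The function $P$ may differ from node to node, and on every input the arguments must lie in its domain. A leaf returns an affine combination of inputs and computed values. The *cost* is the largest number of operation nodes on a path.

An *algorithm of arity $m$ and cost $T$* selects a tree of cost at most $T$, as a function of $y_1,\dots,y_n$ and an independent random seed. We require only that its output be jointly measurable. When studying classification we append a test, so that all leaves return $\pm1$.

An *ordinary algorithm* is a real number program (Blum et al., 1998) which pays for each arithmetic operation, comparison and random choice of an index. Our lower bounds use Definition 2.1, and our upper bounds use ordinary algorithms. Both therefore hold in every model between these two.

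### 2.2 Examples of primitive operations

**Elementary functions:** With $m=2$, multiplication, division, roots, $\exp$, $\log$ and $\sin$ each cost one. So does $\lfloor z\rfloor$, after a test of $\sin\pi z$. Thus any fixed number of steps of gradient descent, Newton's method or neural network training with the usual activations is covered.

**Semialgebraic maps:** Any semialgebraic map $\mathbb R^m\to\mathbb R^m$ costs one. Indeed, polynomial tests locate the argument in one of finitely many manifolds on which the map is analytic, and it extends analytically to a tubular neighborhood (Bochnak, Coste and Roy, 1998). This includes eigenvalue problems and polynomial optimization with $m$ parameters.

**SVM training:** Let $\mathbf z_i\in\mathbb R^k$ be any finite list of vectors whose coordinates are admissible arguments. Let $\mathbf w$ minimize $\frac12|\mathbf w|^2+C\sum_i(1-\mathbf w\cdot\mathbf z_i)_+$. Then $\mathbf w=\sum_i\alpha_i\mathbf z_i$ with $0\le\alpha_i\le C$. At a vertex of the set of optimal multipliers, the vectors with $0<\alpha_i<C$ are linearly independent. So $\mathbf w$ is a rational function of at most $k$ such vectors and of the sum of those with $\alpha_i=C$.

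Each optimality condition involves at most one further vector. Free tests therefore find a valid division of the indices, and one operation gives $\mathbf w$. Thus training costs one when $m\ge k^2+2k$, whatever the number of examples.

### 2.3 Matrix multiplication

The *rank* of a trilinear form is the least number of products of three linear forms which sum to it. Its *border rank* $\underline R$ is the least $r$ such that it is a limit of forms of rank at most $r$. The matrix multiplication tensor $\langle q,q,k\rangle$ has entries $\delta_{aa'}\delta_{bb'}\delta_{cc'}$, indexed by the pairs $(a,b)$, $(b',c)$, $(c',a')$. Here $c,c'$ take $k$ values and the other indices take $q$ values.

We use the standard inequality $\underline R\langle q,q,q\rangle\ge q^\omega$ (Bürgisser, Clausen and Shokrollahi, 1997, Chapters 15 and 20). Since $\langle q,q,q\rangle$ is a sum of $\lceil q/k\rceil$ restrictions of $\langle q,q,k\rangle$,

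$$\underline R\langle q,q,k\rangle\ge\tfrac12\,k\,q^{\omega-1}\qquad(1\le k\le q).\tag{2.1}$$

For each $\gamma>0$, products, inverses and maximal independent sets of columns of $d\times d$ matrices can be found in $O(d^{\omega+\gamma})$ ordinary operations (Ibarra, Moran and Hui, 1982).

## 3. A Gaussian example

Let $y$ be a uniform sign, and let $\mathbf x$ have conditional law $N(y\mu,\Sigma)$. For $\sigma>0$, let $\mathcal G_\sigma$ be the class of these distributions with $\Sigma$ nonsingular and $\mu^T\Sigma^{-1}\mu=\sigma^{-2}$. Their common Bayes error is the probability that a standard normal variable exceeds $1/\sigma$. Let $\mathcal G_0$ be the class with $\mu\ne0$ and $\Sigma\mu=0$. In $\mathcal G_0$ the label is the linear function $\mu\cdot\mathbf x/|\mu|^2$.

**Critical inputs:** Fix a tree. The operations above a test node express the tested quantity as an analytic function of $X$ on an open set, called the *test function* of the node. We call $X$ *critical* if some test function on its path vanishes at $X$ but does not vanish identically near $X$.

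If $X$ is not critical, all nearby inputs follow the same path as $X$. If $X$ is critical, all nearby inputs follow its path as far as the first such test.

**Nested scales:** Assume $d\ge3$, and put $q=\lfloor d/3\rfloor$ and $p=d-q\ge 2q$. Let $U$ have columns $u_1,\dots,u_d\in\mathbb R^{n+1}$, and let $V$ have columns $v_1,\dots,v_d\in\mathbb R^d$. Put $t_1=\dots=t_p=1$. The *scales* $t_{p+1},\dots,t_d$ will be chosen from $\{1,\frac12,\frac13,\dots\}$. Define

$$X_r=\sum_{j\le r}t_j\,u_jv_j^T\qquad(p\le r\le d).\tag{3.1}$$

In probability statements, $U$ and $V$ have independent standard normal entries, and are independent of the uniform labels $y_0,\dots,y_n$ and of the seed.

**Lemma 3.1:** *Fix $\sigma\ge0$. Suppose an algorithm has classification error at most $\frac12-\alpha$ on every $\rho\in\mathcal G_\sigma$. Then for each $p\le r<d$ and each choice of scales, there is an event of probability at least $\alpha$ on which $X_r$ is critical for the selected tree.*

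**Proof:** Choose measurably a unit vector $e$ orthogonal to $v_1,\dots,v_{d-1}$. Let $W$ have rows $y_ie+\sigma\zeta_i$, with the $\zeta_i$ independent standard normal vectors. For $\tau>0$, conditionally on $V$, the rows of $X_r+\tau W$ and their labels are independent examples with

$$\mu=\tau e,\qquad \Sigma=\sum_{j\le r}t_j^2v_jv_j^T+\tau^2\sigma^2I.$$

This distribution belongs to $\mathcal G_\sigma$.

Write $\phi$ for the selected tree. Then $P(\phi(X_r+\tau W)\ne y_0)\le\frac12-\alpha$. On the other hand $\phi(X_r)$ is independent of $y_0$, so $P(\phi(X_r)\ne y_0)=\frac12$. The two outputs therefore differ with probability at least $\alpha$.

By the reverse Fatou lemma, with probability at least $\alpha$ they differ for infinitely many $\tau\in\{1,\frac12,\dots\}$. On this event $\phi$ is not constant near $X_r$, so $X_r$ is critical. □

## 4. Lower bounds with arbitrary primitives

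At a critical $X_r$ the tree tests a function which vanishes on nearby matrices of rank $r$. We will show that the third derivative of such a function approximates part of a matrix product. By choosing the scales in order, we collect the parts for different $r$ on a single path.

### 4.1 Preliminaries

**Lemma 4.1:** *Let $f$ be an affine combination of the inputs and the values computed by a sequence of $T$ operations of arity $m$. Then the trilinear form $f'''(X)$ has rank at most $3m^2T$.*

**Proof:** Consider the bilinear forms $z_i'\otimes z_j'$, where $z_i,z_j$ are arguments of the same operation and derivatives are taken at $X$. There are at most $m^2T$ of them. For a component $w=P(z)$ of an operation,

$$w''=\sum_i(\partial_iP)\,z_i''+\sum_{i,j}(\partial_i\partial_jP)\,z_i'\otimes z_j'.$$

By induction, all second derivatives lie in the span of the listed forms.

Differentiating once more, $w'''$ equals $\sum_i(\partial_iP)z_i'''$ plus a sum of products, each of a listed form in two slots and a linear form in the remaining slot. By induction $f'''$ is a sum of such products. Collecting terms with the same listed form and the same slots leaves at most $3m^2T$ products. □

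**The derivative identity:** Put $E_{ij}=u_iv_j^T$, and let the indices range over

$$1\le a,a'\le q<b,b'\le2q,\qquad p<c,c'\le d.$$

For $f$ analytic near $X$, define a matrix $M(f,X)$ and a tensor $K(f,X)$ by

$$M_{c'c}=f'(X)[E_{c'c}],\qquad f'''(X)[E_{ab},E_{b'c},E_{c'a'}]=\delta_{aa'}\delta_{bb'}M_{c'c}+K_{ab,\,b'c,\,c'a'}.\tag{4.1}$$

Both are linear in $f$ and continuous in $X$. Define vector fields in the variables $(U,V)$ by

$$\xi_{ij}=u_i\cdot\frac{\partial}{\partial u_j},\qquad \eta_{ij}=v_j\cdot\frac{\partial}{\partial v_i}.$$

**Lemma 4.2:** *Let $p\le r\le d$, and regard $\tilde f=f(X_r)$ as a function of $(U,V)$. At $X=X_r$,*

$$K_{ab,\,b'c,\,c'a'}=\big(\xi_{c'a'}\eta_{ab}\eta_{b'c}-\delta_{aa'}\,\xi_{c'b}\eta_{b'c}\big)\tilde f.\tag{4.2}$$

*If $c,c'\le r$, then also*

$$M_{c'c}=t_c^{-1}\,\xi_{c'c}\tilde f=t_{c'}^{-1}\,\eta_{c'c}\tilde f.\tag{4.3}$$

**Proof:** We have $\xi_{ij}X_r=t_jE_{ij}$ for $j\le r$, and $\eta_{ij}X_r=t_iE_{ij}$ for $i\le r$. This gives (4.3).

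Also $\xi_{ij}E_{kl}=\delta_{jk}E_{il}$ and $\eta_{ij}E_{kl}=\delta_{il}E_{kj}$. The three index ranges are disjoint, and $t_j=1$ for $j\le 2q$. Hence

$$\eta_{b'c}\tilde f=f'[E_{b'c}],\qquad \eta_{ab}\eta_{b'c}\tilde f=f''[E_{ab},E_{b'c}],$$

$$\xi_{c'a'}\eta_{ab}\eta_{b'c}\tilde f=f'''[E_{ab},E_{b'c},E_{c'a'}]+\delta_{aa'}f''[E_{c'b},E_{b'c}],$$

$$\xi_{c'b}\eta_{b'c}\tilde f=f''[E_{c'b},E_{b'c}]+\delta_{bb'}f'[E_{c'c}].$$

Subtracting $\delta_{aa'}$ times the last line from the previous one gives (4.2). □

The operator in (4.2) does not involve the scales, while (4.3) divides by them. This will let us make $M$ large while $K$ stays bounded.

**Generic points:** Fix a tree. For a test function $F$, a level $r<d$ and scales $t_{p+1},\dots,t_r$, expand in the remaining scales:

$$F(X_d)=\sum_\lambda A_\lambda(U,V)\,t^\lambda,\qquad t^\lambda=t_{r+1}^{\lambda_{r+1}}\cdots t_d^{\lambda_d}.$$

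The coefficients are analytic on the open set of $(U,V)$ for which $X_r$ lies in the domain of $F$. Explicitly,

$$A_\lambda=\frac1{\lambda!}\,F^{(|\lambda|)}(X_r)\big[E_{r+1,r+1}^{\otimes\lambda_{r+1}},\dots,E_{dd}^{\otimes\lambda_d}\big].\tag{4.4}$$

Altogether there are countably many such functions. We call $(U,V)$ *generic* if $V$ is invertible and each of these functions which vanishes at $(U,V)$ vanishes identically near it. A nonzero analytic function on a connected open set has a null zero set, so almost every $(U,V)$ is generic.

**Lemma 4.3:** *Let $(U,V)$ be generic and $p\le r<d$. Let $F$ be a test function which vanishes at $X_r$ but not identically near $X_r$. Then there are $r<r'\le d$ and a multi-index $\lambda$, positive exactly in positions $r+1,\dots,r'$, such that $A_\lambda(U,V)\ne0$ and*

$$\lim_{t_{r+1}\to0}\cdots\lim_{t_{r'}\to0}\ t^{-\lambda}\,\mathcal D\,[F(X_{r'})]=\mathcal DA_\lambda\tag{4.5}$$

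*at $(U,V)$, for every linear differential operator $\mathcal D$ in $(U,V)$ with polynomial coefficients.*

**Proof:** Let $\Lambda=\{\lambda:A_\lambda(U,V)\ne0\}$. Since $F(X_r)=0$, we have $0\notin\Lambda$.

Suppose $\Lambda$ were empty. By genericity, the full Taylor series of $F(X_d)$ in $(U,V,t_{r+1},\dots,t_d)$ would vanish. For fixed nonzero scales, $U\mapsto X_d$ is a linear isomorphism. So $F$ would vanish on open sets arbitrarily close to $X_r$, and hence on a ball about $X_r$. Thus $\Lambda$ is nonempty.

Next, $\Lambda$ is invariant under permutations of the positions. If $\lambda\notin\Lambda$, then $A_\lambda$ vanishes near $(U,V)$. By (4.4) it is a polynomial in the pairs $(u_j,v_j)$ with $j>r$, so it vanishes for all values of these pairs. Permuting the pairs shows that no permutation of $\lambda$ is in $\Lambda$.

Order multi-indices lexicographically, comparing position $d$ first, and let $\lambda$ be the least element of $\Lambda$. By symmetry $\lambda_{r+1}\ge\dots\ge\lambda_d$. Let $r'$ be its last nonzero position.

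At $(U,V)$, the function $\mathcal D[F(X_{r'})]$ is a convergent power series in $t_{r+1},\dots,t_{r'}$. By genericity all its exponents lie in $\Lambda$. After division by $t^\lambda$, the innermost limit keeps only the terms which agree with $\lambda$ in position $r'$. The next keeps those which also agree in position $r'-1$, and so on. This gives (4.5). □

### 4.2 Complexity estimates

For a fixed tree and fixed $(U,V)$, let $\nu(t_{p+1},\dots,t_d)$ be the number of $r\in\{p,\dots,d-1\}$ for which $X_r$ is critical. Define successively

$$\nu(t_{p+1},\dots,t_r)=\limsup_{t_{r+1}\to0}\ \nu(t_{p+1},\dots,t_{r+1}),$$

and let $\nu_0$ be the number left when all scales have been removed. These functions take finitely many values. So each upper limit is attained at arbitrarily small $t_{r+1}$.

**Proposition 4.4:** *For a tree of arity $m$ and cost $T$, and generic $(U,V)$,*

$$T\ge\nu_0\left(\frac{q^{\omega-1}}{6m^2}-1\right).$$

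**Proof:** We may assume that both factors are positive. Fix $\kappa>0$. We choose the scales in order. At level $r$ we will have a set $J\subset\{p+1,\dots,r\}$ and a function $f$ with the following properties.

1. $\nu(t_{p+1},\dots,t_r)=\nu_0$.
2. If $p\le j<r$ and $X_j$ is critical, then $j+1\in J$.
3. $f$ is a linear combination of at most $|J|$ test functions, whose nodes are visited by all inputs near $X_r$.
4. All entries of $K(f,X_r)$ have absolute value less than 1. The principal submatrix $M_J(f,X_r)$ has an inverse of norm less than $\kappa$.

We start with $r=p$, $J=\emptyset$ and $f=0$, for which the condition on $M_J$ is vacuous. If $X_r$ is not critical, keep $J$ and $f$, and take a sufficiently small $t_{r+1}$ which preserves property 1. Properties 3 and 4 persist by continuity.

Suppose $X_r$ is critical. Let $F$ be the first test function on its path which vanishes there but not identically. All inputs near $X_r$ visit its node. Take $r'$ and $\lambda$ from Lemma 4.3. For a constant $\theta>0$ put

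$$J^+=J\cup\{r+1,\dots,r'\},\qquad f^+=f+\theta\,t^{-\lambda}F.$$

Write $\operatorname{Lim}$ for the iterated limit in (4.5). By (4.2) and (4.5),

$$\operatorname{Lim}K(f^+,X_{r'})=K(f,X_r)+\theta K',\tag{4.6}$$

where $K'$ is finite and independent of $\theta$.

Now apply (4.3) and (4.5) to the entries $M_{c'c}(t^{-\lambda}F,X_{r'})$ with $c,c'\in J^+$. There are three cases.

- If $c$ or $c'$ belongs to $J$, the entry has a finite limit, since the corresponding scale is already fixed.
- If $c$ and $c'$ are distinct new indices, use the expression in (4.3) which divides by $t_{\min(c,c')}$. The other scale tends to zero first, so $\sqrt{t_ct_{c'}}$ times the entry has limit 0.
- If $c=c'$ is new, then $t_c$ times the entry has limit $\xi_{cc}A_\lambda=\lambda_cA_\lambda\ne0$, since $A_\lambda$ is homogeneous of degree $\lambda_c$ in $u_c$.

Let $S$ be the diagonal matrix with entries 1 on $J$ and $\sqrt{t_c}$ on the new indices. Writing $M^+=M_{J^+}(f^+,X_{r'})$, we obtain

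$$\operatorname{Lim}SM^+S=\begin{pmatrix}M_J(f,X_r)+\theta M'&0\\0&\theta A_\lambda\operatorname{diag}(\lambda_{r+1},\dots,\lambda_{r'})\end{pmatrix},\tag{4.7}$$

where $M'$ is independent of $\theta$.

Fix $\theta$ so small that (4.6) has entries less than 1 in absolute value, and the upper block of (4.7) has an inverse of norm less than $\kappa$. We have $(M^+)^{-1}=S(SM^+S)^{-1}S$, and $\operatorname{Lim}S$ is the projection onto the upper block. Thus properties 3 and 4 hold at level $r'$ whenever $X_{r'}$, $K(f^+,X_{r'})$, $S$ and $SM^+S$ are close enough to their limits.

This is achieved by taking $t_{r+1}$ sufficiently small, then $t_{r+2}$ sufficiently small given $t_{r+1}$, and so on. Each choice can also preserve property 1. Property 2 holds because $J^+$ contains all the new indices. This completes the induction.

At level $d$, properties 1 and 2 give $k=|J|\ge\nu_0$. By property 3 all tests used in $f$ lie on the path of $X_d$, so $f$ is computed by at most $T+k$ operations. By Lemma 4.1, the tensor (4.1) has rank at most $3m^2(T+k)$.

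Restrict this tensor to $c,c'\in J$, and apply $M_J^{-1}$ to the index $c'$. Neither step increases its rank. By property 4, the result differs from $\langle q,q,k\rangle$ by at most $\kappa\sqrt q$ in each entry.

Finally let $\kappa\to0$ along a sequence on which $k$ is constant. By (2.1),

$$3m^2(T+k)\ge\underline R\langle q,q,k\rangle\ge\tfrac12\,k\,q^{\omega-1}.$$

Since $k\ge\nu_0$, the result follows. □

**Theorem 4.5:** *Let $d\ge3$, $q=\lfloor d/3\rfloor$, $\sigma\ge0$ and $\alpha>0$. Suppose an algorithm of arity $m$, using any fixed number of examples, has classification error at most $\frac12-\alpha$ on every $\rho\in\mathcal G_\sigma$. Then its cost satisfies*

$$T\ge\alpha\left(\frac{q^\omega}{6m^2}-q\right).$$

**Proof:** For each choice of scales, add the indicators of the $q$ events in Lemma 3.1. The sum is at most $\nu(t_{p+1},\dots,t_d)$ and has expectation at least $\alpha q$. By the reverse Fatou lemma, applied $q$ times, its iterated upper limit also has expectation at least $\alpha q$.

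By Fubini's theorem we can fix all random variables except $(U,V)$ so that this inequality persists. This fixes the tree. Then $\nu_0\ge\alpha q$ on a set of $(U,V)$ of positive measure, which contains a generic point. Apply Proposition 4.4. □

In particular, by Section 2.2, unit cost SVM training on $d^{o(1)}$ derived features still leaves a cost of at least $d^{\omega-o(1)}$. Kon also suggested error estimation as a primitive. It is subject to the same bound.

**Corollary 4.6:** *The bound of Theorem 4.5 holds for any algorithm which, in each of the following two cases, identifies the case with probability at least $\frac12+\alpha$: $\rho\in\mathcal G_\sigma$, or $y$ is independent of $\mathbf x$.*

**Proof:** In Lemma 3.1, form $W'$ like $W$ but from an independent copy of the labels. The outputs at $X_r+\tau W$ and $X_r+\tau W'$ differ with probability at least $2\alpha$. If they differ for arbitrarily small $\tau$, then $X_r$ is critical. The rest of the proof is unchanged. □

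## 5. SVM: Optimality of the bounds

**Definition of error:** Let $R(g)=E_\rho\,\ell(yg(\mathbf x))$. Here $\ell$ is either the hinge loss $(1-t)_+$, or a nonconstant, non-negative convex polynomial with its minimum at $t=1$. Any other positive minimizer reduces to this case by rescaling $g$. For $1\le B\le\infty$, let $G_B$ consist of the affine functions with $E_\rho\,g^2\le B^2$. This condition is invariant under affine changes of coordinates. The error of an algorithm is

$$E\,R(\widehat g)-\inf_{g\in G_B}R(g).$$

**Complexity:** We charge one unit for each number in an example. Thus $\mathrm{comp}(\epsilon,d)$ is the least value of $(d+1)n+T$ among algorithms with error at most $\epsilon$ for every $\rho$. Constants below may depend on $\ell$, $B$, $m$ and $\gamma$, where $m\ge2$.

### 5.1 An algorithm

We use stochastic gradient descent with a sketched preconditioner, following Yang et al. (2016), with batches of size about $d$ as in Chenakkod et al. (2024).

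We need the following form of a theorem of Cohen (2016). Given $\gamma>0$ and $0<\delta<\frac12$, there is a random matrix $\Pi$ with $O(D(D/\delta)^\gamma)$ rows, and $O(1)$ scaled random signs at random positions in each column, with this property. For any fixed matrix $Z$ with $D$ columns, with probability at least $1-\delta$,

$$\tfrac12Z^TZ\preceq Z^T\Pi^T\Pi Z\preceq2Z^TZ.\tag{5.1}$$

**Lemma 5.1:** *For $B<\infty$, $\gamma>0$ and $0<\epsilon<1$, an ordinary algorithm attains error at most $\epsilon$ for every $\rho$, using $O(d/\epsilon^2)$ examples and $O(d^2/\epsilon^2+d^{\omega+\gamma})$ operations.*

**Proof:** Let $\psi\le\ell$ be the convex function which equals $\ell$ on $[-1,1]$, is constant to the right of this interval, and follows the tangent at $-1$ to the left. Let $L$ be its Lipschitz constant. Write $\bar g$ for $g$ truncated to $[-1,1]$. Then $\ell(y\bar g)\le\psi(yg)$.

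For affine $g$, the function $\ell(y\bar g)$ is bounded, and its upper level sets are halfspaces in $(y\mathbf x,y)$. These have VC dimension at most $d+2$. The expected uniform deviation between the true and empirical risks of the functions $\bar g$ is therefore $O(\sqrt{d/n})$ (Devroye and Lugosi, 2001, Chapters 3–4). Take $n=O(d/\epsilon^2)$ to make this at most $\epsilon/3$.

Append a coordinate 1 to each example, and put $D=d+1$ and $Q=\frac1n\sum_i\mathbf x_i\mathbf x_i^T$. Use (5.1), with $\delta$ a small multiple of $\epsilon$, to compute $\tilde Q$ with $\frac12Q\preceq\tilde Q\preceq2Q$. Our output will be truncated, so failure of (5.1) contributes at most $\epsilon/3$ to the error.

Retain the coordinates indexing a maximal independent set of columns of $\tilde Q$. On the sample the others are linear combinations of these, so we may assume that $Q$ and $\tilde Q$ are invertible.

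Starting from $\mathbf w=0$, repeat $H$ times the step

$$\mathbf w\leftarrow\mathbf w-h\,\tilde Q^{-1}\mathbf v.$$

Here $\mathbf v$ is the average of $\psi'(y_i\mathbf w\cdot\mathbf x_i)\,y_i\mathbf x_i$ over $D$ independent uniform indices $i$, with $\psi'$ a subgradient. In the norm defined by $Q^{-1}$, the mean of $\mathbf v$ has length at most $L$, by the Cauchy–Schwarz inequality. Its variance is at most $L^2$, since $\frac1n\sum_i\mathbf x_i^TQ^{-1}\mathbf x_i\le D$. Hence $E\,\mathbf v^T\tilde Q^{-1}\mathbf v\le4L^2$.

Fix $g\in G_B$, and sum the changes in the squared $\tilde Q$-distance from $\mathbf w$ to the coefficients representing $g$ on the sample. By convexity, the average $g_H$ of the first $H$ iterates satisfies, conditionally on the sample and a successful sketch,

$$E\,\frac1n\sum_i\psi(y_ig_H(\mathbf x_i))\le\frac1n\sum_i\left(\psi(y_ig(\mathbf x_i))+\frac{g(\mathbf x_i)^2}{hH}\right)+2hL^2.$$

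The right side has expectation at most $R(g)+B^2/(hH)+2hL^2$. With $h$ of order $\epsilon$ and $H=O(\epsilon^{-2})$, this is at most $R(g)+\epsilon/3$. Thus $\widehat g=\bar g_H$ has error at most $\epsilon$.

Applying $\Pi$ and making the $H$ steps cost $O(d^2/\epsilon^2)$. Forming and inverting $\tilde Q$ costs $O((d/\epsilon)^\gamma d^{\omega+\gamma})$. For $\gamma\le\frac12$, this is $O(d^{\omega+4\gamma})$ if $\epsilon\ge d^{-2}$, and $O(d^2/\epsilon^2)$ otherwise. Replace $\gamma$ by $\gamma/4$. □

### 5.2 The hinge loss

**Lemma 5.2:** *Let $\ell$ be the hinge loss, $0<\epsilon\le\frac18$ and $\beta=4\epsilon$. Consider the distributions with $E(y\mid\mathbf x)=\beta g(\mathbf x)$, where $g$ is linear and $|g|=1$ almost surely. An algorithm with error at most $\epsilon$ on all of these has*

$$n\ge\frac{d}{6\beta^2},\qquad T\ge\frac14\left(\frac{q^\omega}{6m^2}-q\right).$$

**Proof:** The least conditional risk at $\mathbf x$ is $1-\beta$, attained by $g\in G_B$. A prediction of the wrong sign has conditional risk at least 1. Therefore

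$$P\big(\operatorname{sgn}\widehat g(\mathbf x_0)\ne g(\mathbf x_0)\big)\le\epsilon/\beta=\tfrac14.\tag{5.2}$$

First let $\mathbf x$ be uniform on the $d$ coordinate vectors, and let $g$ take independent random signs on them. Changing one sign changes the law of the training sample by relative entropy at most $3n\beta^2/d$. By Pinsker's inequality, the average of the left side of (5.2) is at least $\frac12\big(1-\sqrt{3n\beta^2/(2d)}\big)$. This gives the bound on $n$.

Next take $\rho\in\mathcal G_0$, and use the seed to reverse each training label with probability $(1-\beta)/2$. This produces examples from a distribution in the lemma, at no cost. By (5.2) the resulting algorithm has classification error at most $\frac14$ on $\rho$. Theorem 4.5 gives the bound on $T$, which is trivial for $d<3$. □

Lemmas 5.1 and 5.2 together give the full complexity.

**Theorem 5.3:** *For the hinge loss, $1\le B<\infty$ and $\gamma>0$, there are $c,C>0$ such that for all $d$ and all $0<\epsilon\le\frac18$,*

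$$c\left(\frac{d^2}{\epsilon^2}+d^{\omega}\right)\le\mathrm{comp}(\epsilon,d)\le C\left(\frac{d^2}{\epsilon^2}+d^{\omega+\gamma}\right).$$

*The lower bound also holds for $B=\infty$.*

### 5.3 Polynomial losses and the Gaussian case

For polynomial losses no restriction on the affine functions is needed.

**Theorem 5.4:** *Let $\ell$ be a polynomial loss as above, and let $B=\infty$. For each fixed $0<\epsilon<\frac12(\ell(0)-\ell(1))$,*

$$\mathrm{comp}(\epsilon,d)=d^{\omega+o(1)}.$$

**Proof:** The loss grows at least quadratically in both directions. So all $g$ with $R(g)\le R(0)$ have mean square bounded in terms of $\ell$ alone, and Lemma 5.1 applies.

On $\mathcal G_0$ the least risk is $\ell(1)$, and a prediction of the wrong sign has loss at least $\ell(0)$. The classification error is thus at most $\epsilon/(\ell(0)-\ell(1))<\frac12$, and Theorem 4.5 applies. □

**The Gaussian case:** The exponent in Theorem 4.5 is also exact for each fixed $\sigma>0$. Let $\widehat\mu$ and $\widehat\Sigma$ be the sample mean and covariance of the vectors $y_i\mathbf x_i$. Fisher's rule $\operatorname{sgn}(\mathbf x^T\widehat\Sigma^{-1}\widehat\mu)$ is invariant under linear changes of coordinates, so in analyzing it we may take $\Sigma=I$.

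With $n=Cd$, both $|\widehat\mu-\mu|$ and $\|\widehat\Sigma-I\|$ have expectation $O(C^{-1/2})$ (Vershynin, 2018, Chapter 4). The error therefore approaches the Bayes error as $C\to\infty$, uniformly in $d$. The cost is $O(Cd^{\omega+\gamma})$. Thus every fixed error level strictly between the Bayes error and $\frac12$ has complexity $d^{\omega+o(1)}$.

## 6. Scaled families of algorithms

### 6.1 The optimal scaling

Now let $\mathbf x$ be an infinite sequence of features, and fix the hinge loss and $1\le B<\infty$. Let $G^{(k)}$ consist of the functions in $G_B$ which depend on the first $k$ features. With $R^*$ the least risk over all measurable functions, put

$$e_{\rm alg}(k)=\inf_{g\in G^{(k)}}R(g)-R^*.$$

For $s>0$, let $F_s$ be the class of distributions with $e_{\rm alg}(k)\le k^{-s}$ for all $k\ge1$.

An algorithm chooses $n$ and $k$, and sees the first $k$ features of the examples and of $\mathbf x_0$. Let $\mathrm{comp}_s(\epsilon)$ be the least value of $(k+1)n+T$ for which $E\,R(\widehat g)-R^*\le\epsilon$ throughout $F_s$.

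**Theorem 6.1:** *As $\epsilon\to0$,*

$$\mathrm{comp}_s(\epsilon)=\epsilon^{-\max\{2+2/s,\ \omega/s\}+o(1)}.$$

*This is attained with $k\asymp\epsilon^{-1/s}$ and $n\asymp k^{2s+1}$. Neither of these orders can be reduced.*

**Proof:** For the upper bound, apply Lemma 5.1 with accuracy $\epsilon/2$ in dimension $k=\lceil(2/\epsilon)^{1/s}\rceil$.

For the lower bound put $\beta=4\epsilon$ and $d=\lfloor\beta^{-1/s}\rfloor$. Extend the distributions of Lemma 5.2 by zero features. They have $e_{\rm alg}(j)\le R(0)-R^*=\beta\le j^{-s}$ for $j\le d$, and $e_{\rm alg}(j)=0$ for $j\ge d$. So they belong to $F_s$.

One of them has $\mathbf x$ equal to a uniform sign times the $d$th coordinate vector, with $g(\mathbf x)=x_d$. For this distribution (5.2) forces $k\ge d$. Lemma 5.2 now gives $n=\Omega(d/\epsilon^2)$ and $T=\Omega(d^\omega)$. □

Thus information determines the exponent exactly when $s\ge\omega/2-1$. For slower approximation rates, computation determines it.

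### 6.2 Scope of the results

The lower bounds concern a cost which is uniform in $\rho$, in the real number model. The hard covariances are extremely ill conditioned, to a degree depending on the algorithm. We obtain no lower bound for a fixed condition number or in the bit model.

For the hinge loss with $B=\infty$ we prove only the lower bound. Polynomial upper bounds independent of conditioning are known for learning halfspaces (Diakonikolas, Tzamos and Kane, 2023), and have been announced for linear programming (arXiv:2612.15390), but with much larger exponents. It remains open whether $d^{\omega+o(1)}$ operations suffice in that case.

Theorem 6.1 treats general features. For the monomials of a polynomial SVM the upper bounds apply once the features are formed, but algebraic relations among the monomials may allow faster algorithms.
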